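# A Short Proof of the Convergence of the Annealing Algorithm, with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Gidas's theorem on the annealing algorithm, for Metropolis chains on a finite set with a symmetric irreducible proposal matrix. Suppose that the inverse temperature $\beta_t$ increases to infinity. Then the law of the chain tends to the uniform law on the ground states, from every initial time and state, exactly when $\sum_t e^{-D\beta_t}$ diverges, where $D$ is an explicit barrier height. The proof rests on one bounded functional. Its decrease in a Markov step is a sum of squares, and its total increase due to cooling is at most the number of states. The resulting estimate also leads to a sharp criterion for the law of large numbers, and to bounds on the bias and the variance of sample means for logarithmic schedules. Five assertions accompanying or contained in the printed theorem are false as they stand. We give counterexamples and prove the corrected statements.

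**KEY WORDS:** Nonstationary Markov chains; annealing algorithm; critical depth; sample means.

## 1. INTRODUCTION

In this paper we reprove the main theorem of Gidas on the annealing algorithm (Ref. 7, Theorem 1.4). That theorem asserts that there is an optimal constant $C_0$ such that the algorithm converges when $\beta_t\le C_0\log t$, and it gives rates for the bias and the variance of the sample means. Our proof of convergence is contained in Lemmas 2.1 and 2.2 and Proposition 2.1. It includes the critical schedule $\beta_t=C_0\log t$, and it uses no spectral theory, no exit-time asymptotics, and no induction over a hierarchy of wells. Equation (1.52) of Ref. 7 is cited as (G1.52), and so on.

We first fix the notation. Let $\Omega$ be a set of $n$ states, and $Q=(q_{xy})$ a symmetric irreducible stochastic matrix. Distinct states with $q_{xy}>0$ are neighbors, and a path is a sequence of successive neighbors. The energy $U$ is nonconstant, with $\min U=0$. Let $G=\{U=0\}$ be the set of ground states, $\pi$ the uniform law on $G$, and $\Delta$ the least positive value of $U$. A schedule is a sequence $0\le\beta_t\to\infty$. We call it *monotone* if it is nondecreasing from some time on. The Metropolis chain $X_t$ has transition matrices

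$$P_t(x,y)=q_{xy}\min\{1,e^{-\beta_t(U(y)-U(x))}\},\qquad y\ne x \tag{1.1}$$

with the remaining mass on the diagonal. Thus

$$e^{-\beta_tU(x)}P_t(x,y)=q_{xy}\,e^{-\beta_t\max\{U(x),U(y)\}},\qquad y\neq x \tag{1.2}$$

is symmetric, and the row vector $e^{-\beta_tU}$ is invariant under $P_t$. We write $P^{(s,t)}=P_{s+1}\cdots P_t$, $\alpha_t$ for the law of $X_t$, and $\|\cdot\|$ for the $\ell^1$ norm.

Fix a ground state $o$ that has a neighbor outside $G$. Let $d(x)$ be the least number $d$ such that some path from $x$ to $o$ stays in $\{U\le U(x)+d\}$, and set

$$D=\max_{x\in\Omega}d(x),\qquad D_0=\max_{x\in G}d(x) \tag{1.3}$$

The case $D=0$ is the one in which $P_\infty=\lim P_t$ has a single ergodic class (see Section 3). Finally, for a function $f$ centered so that $\pi f=0$, let $Y_t=t^{-1}\sum_{s=1}^tf(X_s)$.

**Theorem 1.1.** Assume that the schedule is monotone or that $D=0$.

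(1) $P^{(s,t)}(x,\cdot)\to\pi$ as $t\to\infty$, for every $s$ and $x$, if and only if

$$\sum_te^{-D\beta_t}=\infty \tag{1.4}$$

(2) Assume (1.4), and fix any initial law. Then $EY_t\to0$. Moreover, $EY_t^2\to0$ for every centered $f$ if and only if $te^{-D_0\beta_t}\to\infty$.

Hence $C_0=1/D$. Condition (1.4) holds if $\beta_t\le C_0\log t$ for large $t$, and fails if $\beta_t\ge(C_0+\delta)\log t$ for large $t$ and some $\delta>0$.

**Theorem 1.2.** Assume that the schedule is monotone or that $D=0$. Suppose that for large $t$

$$a\log t\le\beta_t\le b\log t,\qquad 0<a\le b,\quad bD\le1 \tag{1.5}$$

When $D=0$, the upper bound is needed only in part (2), and $bD$ is read as $0$.

(1) If $bD<1$, then $\|\alpha_t-\pi\|=O(t^{-a\Delta})$ and $\operatorname{Var}Y_t=O(t^{bD-1})$.

(2) Suppose that $bD<1$, that the schedule is monotone, and that $\beta_t-\beta_s\to0$ whenever $t\to\infty$ and $s/t\to1$. Then

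$$Ef(X_t)=(m+o(1))e^{-\Delta\beta_t},\qquad m=|G|^{-1}\sum_{x:\,U(x)=\Delta}f(x)$$

In particular, for $\beta_t=a\log t$ we have $t^{a\Delta}EY_t\to m/(1-a\Delta)$ if $a\Delta<1$, and $(t/\log t)EY_t\to m$ if $a\Delta=1$.

(3) If $bD<1<a\Delta$, then $tEY_t$ converges, and $tEY_t^2$ converges to the asymptotic variance $\sigma^2$ of $f$ for the stationary chain $P_\infty$ on $G$.

(4) If $bD=1$, then $\|\alpha_t-\pi\|$ and $EY_t$ are $O(t^{-\gamma})$ for some $\gamma>0$. If also $D_0<D$, the same is true of $EY_t^2$.

These two theorems cover the cases of Theorem 1.4 of Ref. 7 as follows. Theorem 1.1 gives (G1.29), (G1.31), (G1.32), and the optimality of $C_0$. Cases (1)(i) and (2)(b) are Theorem 1.2(3). Cases (1)(ii) and (1)(iii) follow from Theorem 1.2(1) and (2), and the normalized mean-square error tends to zero there. Case (2)(a) is Theorem 1.2(4), and its limits vanish for $\varepsilon>1-\gamma$. Reference 7 writes the limits of the mean-square error as double sums obtained by expanding the square; we evaluate them directly.

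We depart from the printed theorem in five places. The Appendix shows that each departure is forced.

(a) The constant is $1/D$, and not the value proposed in (G1.56).

(b) When $D>0$, no bound $\beta_t\le b\log t$ ensures convergence for all nonmonotone schedules.

(c) Failure of convergence for fast schedules must allow an arbitrary starting time. Time $0$ suffices if $D_0<D$ or if the $P_t$ are invertible.

(d) For $\beta_t=C_0\log t$, the mean-square error need not tend to zero when $D_0=D$.

(e) In case (1)(ii) the normalized bias is bounded, but it need not converge.

The first convergence proof, with a larger constant, is due to Geman and Geman (Ref. 6). Hajek (Ref. 8) found the sharp series criterion for concentration on $G$, under a hypothesis weaker than symmetry. We claim no novelty for criteria of the form (1.4), or for correction (a). The proofs known to us that reach the critical schedule analyze the chain scale by scale, through nested wells or orders of recurrence (Refs. 2, 3, 8, 13, 16; see also Refs. 1 and 12). The shortest earlier argument we know is that of Holley and Stroock (Ref. 9), who identified $D$ as the exponent of the spectral gap. Miclo (Ref. 11) developed a version based on entropy. In the argument of Ref. 9 the gap has to beat a growth term proportional to $d\beta/dt$, so that it applies to $\beta_t=b\log t$ with $bD<1$. That the law of large numbers needs its own condition on the schedule goes back, as far as we know, to Gantert (Ref. 5).

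From Ref. 9 we take the idea of summing increments along a path of least elevation. Our functional is, up to linear terms, Le Cam's triangular discrimination (Ref. 10). The identity (2.2) is the conditional-variance identity used by Touri and Nedić (Ref. 15) and related to Sonin's decomposition-separation theorem (Ref. 14). The step that we have not seen elsewhere is to apply this functional to the *unnormalized* Gibbs weights, rescaled to equal $1$ at the state under study. The cost of cooling then telescopes, and there is no growth term to beat.

Gidas derives part of his annealing theorem from a result on general nonstationary chains (Ref. 7, Theorem 1.1). We do not use that result, but it also has a short proof once it is corrected.

**Theorem 1.3.** Let $P_t$ be arbitrary stochastic matrices on $\Omega$, with invariant laws $\pi(t)$. Suppose that $P_t\to P$, and that the ergodic classes of $P$ are aperiodic.

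(1) If $P$ has one ergodic class, with equilibrium $\mu$, then $\pi(t)$ and all rows of $P^{(s,t)}$ tend to $\mu$.

(2) Let $P$ have two ergodic classes $S_1,S_2$, with equilibria $\mu_1,\mu_2$. Let $h(x)$ be the probability that the $P$-chain started at $x$ ends in $S_1$, and put

$$\phi_t=\mu_2P_th,\qquad\psi_t=\mu_1P_t(1-h),\qquad\lambda_t=\phi_t+\psi_t$$

(i) If $\sum\lambda_t=\infty$, the distance between any two rows of $P^{(s,t)}$ tends to zero.

(ii) Assume that $0<h<1$ at every transient state. If $\sum\lambda_t<\infty$ and $s$ is large, the rows of $P^{(s,t)}$ indexed by $S_1$ stay at distance at least $1$ from those indexed by $S_2$. If $\sum\lambda_t=\infty$ and $\pi(t)$ has a limit, all rows tend to that limit.

Here $\phi_t,\psi_t$ are the functions (G1.19). The hypothesis $0<h<1$ is absent from Ref. 7, and both conclusions of (ii) can fail without it (Example A1).

## 2. CONVERGENCE OF THE ALGORITHM FOR MONOTONE SCHEDULES

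In this section we prove Theorem 1.1(1) for a monotone schedule. Choose $s_0$ such that $\beta_t$ is nondecreasing and at least $1$ for $t\ge s_0$. Let $s\ge s_0$, let $\alpha_s$ be any probability vector, and let $\alpha_t=\alpha_sP^{(s,t)}$. Let $\kappa$ be $1-e^{-\Delta}$ times the least positive entry of $Q$. Since an uphill proposal from $o$ may be rejected, $P_t(o,o)\ge\kappa$. We use the notation

$$\Lambda_d(s,t)=\sum_{u=s+1}^te^{-d\beta_u},\qquad r_s=n\sup_{u\ge s}e^{-\Delta\beta_u}$$

The following lemma is the basic estimate of the paper.

**Lemma 2.1.** For every state $x$,

$$\sum_{t>s}e^{-d(x)\beta_t}\left[\alpha_t(x)-\alpha_t(o)e^{-\beta_tU(x)}\right]^2\le K:=\frac{16n^2(n+1)}{\kappa} \tag{2.1}$$

*Proof.* Put

$$w_t(y)=e^{-\beta_t(U(y)-U(x))},\qquad F(\alpha,w)=\sum_y\frac{\alpha(y)^2}{\alpha(y)+w(y)}$$

Then $w_tP_t=w_t$, and $0\le F\le1$ when $\alpha$ is a probability vector.

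*The Markov step.* Fix $t$, and set

$$g_-=\frac{\alpha_{t-1}}{\alpha_{t-1}+w_t},\qquad g_+=\frac{\alpha_t}{\alpha_t+w_t},\qquad J(y,z)=(\alpha_{t-1}+w_t)(y)\,P_t(y,z)$$

The marginals of $J$ are $\alpha_{t-1}+w_t$ and $\alpha_t+w_t$, and $\sum_yJ(y,z)g_-(y)=\alpha_t(z)$. Expanding the square therefore gives

$$I_t:=\sum_{y,z}J(y,z)\,[g_-(y)-g_+(z)]^2=F(\alpha_{t-1},w_t)-F(\alpha_t,w_t) \tag{2.2}$$

*The cooling.* For $0\le p\le1$, the derivative of $p^2/(p+w)$ in $w$ has modulus $p^2/(p+w)^2\le(1+w)^{-2}$. Hence

$$F(\alpha_t,w_{t+1})-F(\alpha_t,w_t)\le\sum_y\left|\frac1{1+w_{t+1}(y)}-\frac1{1+w_t(y)}\right|$$

Each $w_t(y)$ is monotone in $t$, so the right side sums over $t$ to at most $n$. Summing (2.2), we obtain

$$\sum_{t>s}I_t\le n+1 \tag{2.3}$$

*The path.* Join $x$ to $o$ by a self-avoiding path in $\{U\le U(x)+d(x)\}$. If its length is odd, append the step $o\to o$. There are at most $n$ steps. By (1.2) and $P_t(o,o)\ge\kappa$, each step $(y,z)$, taken in either direction, satisfies

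$$J(y,z)\ge w_t(y)P_t(y,z)\ge\kappa e^{-d(x)\beta_t}$$

Read $g_+$ at the even positions of the path and $g_-$ at the odd ones. The triangle inequality and the definition of $I_t$ give

$$|g_+(x)-g_+(o)|\le n\left(I_te^{d(x)\beta_t}/\kappa\right)^{1/2}$$

Now $g_+(x)=p/(1+p)$ and $g_+(o)=p'/(1+p')$, where $p=\alpha_t(x)$ and $p'=\alpha_t(o)e^{-\beta_tU(x)}$ lie in $[0,1]$. The left side is thus at least $|p-p'|/4$. Square, sum over $t$, and use (2.3). ∎

Lemma 2.1 shows that $\alpha_t$ comes close to $\pi$ at some time. The next lemma shows that it then stays close.

**Lemma 2.2.** For $s_0\le s\le t$,

$$e^{-\beta_sU}P^{(s,t)}\ge e^{-\beta_tU}\ge\mathbf 1_G \tag{2.4}$$

Consequently $\|\pi P^{(s,t)}-\pi\|\le2r_s$, and $P^{(s,t)}(y,\Omega\setminus G)\le r_s$ for $y\in G$.

*Proof.* Since $e^{-\beta_tU}P_{t+1}\ge e^{-\beta_{t+1}U}P_{t+1}=e^{-\beta_{t+1}U}$, induction gives (2.4). The vector on the left of (2.4) has mass at most $|G|+r_s$. It dominates both $\mathbf 1_G$ and $\mathbf 1_GP^{(s,t)}$, each of which has mass $|G|$. Both consequences follow. ∎

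**Proposition 2.1.** For $s_0\le s<t$,

$$\|\alpha_t-\pi\|\le2n\left(K/\Lambda_D(s,t)\right)^{1/2}+4r_s \tag{2.5}$$

If $\alpha_s$ is supported on $G$, then $D$ may be replaced by $D_0$.

*Proof.* Sum (2.1) over $x$. There is then a time $u\in(s,t]$ at which

$$\sum_x\left|\alpha_u(x)-\alpha_u(o)e^{-\beta_uU(x)}\right|\le A:=n\left(K/\Lambda_D(s,t)\right)^{1/2}$$

Hence $\|\alpha_u-\alpha_u(o)\mathbf 1_G\|\le A+r_s$. If $\alpha_s$ is supported on $G$, we get the same bound with $D_0$ by summing (2.1) over $x\in G$ only, since $\alpha_u(\Omega\setminus G)\le r_s$ by Lemma 2.2.

For any $c\ge0$ we have $\|\alpha_u-\pi\|\le\|\alpha_u-c\pi\|+|c-1|\le2\|\alpha_u-c\pi\|$. Therefore

$$\|\alpha_t-\pi\|\le\|\alpha_u-\pi\|+\|\pi P^{(u,t)}-\pi\|\le2(A+r_s)+2r_s\qquad∎$$

For the converse we need one more lemma.

**Lemma 2.3.** Let $d=d(x)>0$, and suppose that $d=D$ or $x\in G$. There is a set $W$, containing $x$ but not $o$, such that $U\ge U(x)$ on $W$ and

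$$P^{(s,t)}(x,\Omega\setminus W)\le\varepsilon_s+2n\Lambda_d(s,t),\qquad s_0\le s\le t \tag{2.6}$$

where $\varepsilon_s\to0$ as $s\to\infty$.

*Proof.* Let $W$ consist of the states joined to $x$ by a path in $\{U<U(x)+d\}$. Then $o\notin W$. If $x\in G$, clearly $U\ge U(x)$ on $W$. If $d=D$, the same holds, because a route to $o$ through a lower state of $W$ would give $d(x)<D$.

With $w_t$ as in Lemma 2.1, the vectors $\nu_t=w_t\mathbf 1_W$ therefore decrease to a limit $\nu_\infty$. Every neighbor of $W$ outside $W$ has energy at least $U(x)+d$, so (1.2) gives

$$\|\nu_uP_u-\nu_u\|=2\sum_{y\in W,\,z\notin W}w_u(y)P_u(y,z)\le2ne^{-d\beta_u}$$

Summing the resulting bounds on $\|\nu_{u-1}P_u-\nu_u\|$, we find

$$\|\nu_sP^{(s,t)}-\nu_t\|\le\|\nu_s-\nu_\infty\|+2n\Lambda_d(s,t)$$

Since $\nu_s(x)=1$ and $\nu_t$ vanishes off $W$, this implies (2.6). ∎

*Proof of Theorem 1.1(1) (Monotone Schedules).* If (1.4) holds, let $t\to\infty$ and then $s\to\infty$ in (2.5). If (1.4) fails, then $D>0$. Choose $x$ with $d(x)=D$. For large $s$, (2.6) gives $P^{(s,t)}(x,o)\le1/(2n)$ for all $t\ge s$, whereas $\pi(o)\ge1/n$. ∎

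*Remark.* Suppose that (1.4) fails. If $D_0<D$, then $x\notin G$, so $W$ contains no ground state. For large $s$ we have $\alpha_s(x)>0$, since the chain can go to $o$, wait, and go to $x$. Then $\alpha_t(W)\ge\alpha_s(x)/2$ for all $t\ge s$, and convergence fails from every initial law at time $0$. If the $P_t$ are invertible, convergence from time $0$ also fails for some initial state, because $P^{(s,t)}=(P^{(0,s)})^{-1}P^{(0,t)}$.

## 3. SAMPLE MEANS: THEIR BIAS AND THEIR VARIANCE

In this section we complete the proof of Theorem 1.1 and prove Theorem 1.2. The letters $C,c$ denote positive constants independent of the time variables and of the initial law.

We use Dobrushin's contraction principle (Ref. 4). If any two rows of a stochastic matrix $M$ are at distance at most $2\theta$, then $\|vM\|\le\theta\|v\|$ for every vector $v$ of total mass zero. Indeed, $v$ is a positive combination of differences of point masses, with total weight $\|v\|/2$. If all rows dominate one nonnegative vector of mass $\lambda$, we may take $\theta=1-\lambda$.

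**Proposition 3.1.** Assume that the schedule is monotone or that $D=0$. For $1\le s\le t$, every $v$ of mass zero, and every probability vector $\alpha$,

$$\|vP^{(s,t)}\|\le Ce^{-c\Lambda_D(s,t)}\|v\| \tag{3.1}$$

$$\|\alpha P^{(s,t)}-\pi\|\le C\left(e^{-c\Lambda_D(s,t)}+r_s\right) \tag{3.2}$$

*Proof.* Let the schedule be monotone. By (2.5), there is an $L$ such that $P^{(s,t)}$ contracts by $1/2$ whenever $s$ is large and $\Lambda_D(s,t)\ge L$. The terms of $\Lambda_D$ are at most $1$, so any interval $(s,t]$ contains at least $\Lambda_D(s,t)/(L+1)-C$ disjoint blocks of this kind. This proves (3.1). Taking $v=\alpha-\pi$ and using Lemma 2.2 gives (3.2).

Now let $D=0$. In an ergodic class of $P_\infty$, choose a state $x$ of least energy. A path from $x$ to $o$ in $\{U\le U(x)\}$ cannot leave the class, so the class contains $o$ and is unique. (Conversely, $o$ is always recurrent. If the class is unique, every state therefore reaches $o$ without climbing, and $D=0$.)

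Since $P_\infty(o,o)>0$, column $o$ of $P_\infty^N$ is positive for some $N$. Column $o$ of $P^{(s,s+N)}$ is then bounded below for large $s$. This gives (3.1), because $\Lambda_0(s,t)=t-s$. Finally, (3.2) follows from (3.1) and

$$\pi P^{(s,t)}-\pi=\sum_{u=s+1}^t(\pi P_u-\pi)P^{(u,t)},\qquad\|\pi P_u-\pi\|\le2e^{-\Delta\beta_u}\qquad∎$$

By (3.1), the oscillation of $P^{(s,u)}f$ is at most $Ce^{-c\Lambda_D(s,u)}$. Hence

$$|\operatorname{Cov}(f(X_s),f(X_u))|\le Ce^{-c\Lambda_D(s,u)},\qquad s\le u \tag{3.3}$$

*Proof of Theorem 1.1 (Conclusion).* If $D=0$, both conditions in the theorem hold automatically. Then (3.2) gives convergence, and (3.3) gives $\operatorname{Var}Y_t=O(1/t)$. In every case $\alpha_t\to\pi$ implies $EY_t\to0$. It remains to study $EY_t^2$ for a monotone schedule.

For $s_0\le s<u\le t$, condition on $X_s$, and apply the second form of Proposition 2.1 when $X_s\in G$. Since $\Lambda_{D_0}(s,u)\ge(u-s)e^{-D_0\beta_t}$,

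$$|Ef(X_s)f(X_u)|\le C\left\{\|\alpha_s-\pi\|+r_s+\left[(u-s)e^{-D_0\beta_t}\right]^{-1/2}\right\}$$

Summation yields

$$EY_t^2\le\frac Ct\sum_{s=1}^t\left(\|\alpha_s-\pi\|+r_s\right)+C\left(te^{-D_0\beta_t}\right)^{-1/2} \tag{3.4}$$

which proves sufficiency.

Conversely, suppose that $se^{-D_0\beta_s}\le B$ along a sequence $s\to\infty$. Then $D_0>0$. Choose $x\in G$ with $d(x)=D_0$, and put $t=s+\lfloor s/(8n^2B)\rfloor$. By (2.6), for large $s$ in the sequence, $P^{(s,u)}(x,o)\le1/(2n)$ for all $s<u\le t$. For $f=\mathbf 1_{\{o\}}-\pi(o)$, the average

$$\frac{tY_t-sY_s}{t-s}=\frac1{t-s}\sum_{u=s+1}^tf(X_u)$$

thus has conditional mean at most $-1/(2n)$ given $X_s=x$. This event has probability tending to $\pi(x)>0$. But $t/(t-s)$ is bounded, so $EY_t^2\to0$ would force the average to zero in mean square. ∎

*Proof of Theorem 1.2.* By (1.5), $r_s=O(s^{-a\Delta})$, and $\Lambda_D(s,u)\ge(u-s)t^{-bD}-C$ for $s\le u\le t$. In particular,

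$$\sum_{u=s}^te^{-c\Lambda_D(s,u)}\le Ct^{bD} \tag{3.5}$$

(1) Take $s=\lceil t/2\rceil$ in (3.2), and combine (3.3) with (3.5).

(2) Let $Z_t=\sum_ye^{-\beta_tU(y)}$ and $\pi_t=e^{-\beta_tU}/Z_t$. Take $s=t-\lceil t^\theta\rceil$ with $bD<\theta<1$. By (2.4), $\pi_sP^{(s,t)}\ge(Z_t/Z_s)\pi_t$. Together with (3.1), this gives

$$\|\alpha_t-\pi_t\|\le C\exp(-ct^{\theta-bD})+2(Z_s-Z_t)=o(e^{-\Delta\beta_t})$$

because $\beta_t-\beta_s\to0$. Since $\pi f=0$, we have $\pi_tf=(m+o(1))e^{-\Delta\beta_t}$. The limits for $EY_t$ follow by summation.

(3) By part (1), $\sum_t\|\alpha_t-\pi\|<\infty$, so $tEY_t$ converges. Also $D<\Delta$, so $G$ is connected by paths within $G$. The restriction $R$ of $P_\infty$ to $G$ is thus stochastic, symmetric, and irreducible. Solve $g-Rg=f$ on $G$, and put $g=0$ elsewhere. The asymptotic variance is $\sigma^2=\pi[R(g^2)-(Rg)^2]$. The martingale

$$M_t=\sum_{s=1}^t\left[g(X_{s+1})-P_{s+1}g(X_s)\right]$$

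satisfies $EM_t^2/t\to\sigma^2$. On $G$ we have $f=g-P_{s+1}g+O(r_s)$, and $\sum r_s<\infty$. Hence $|tY_t-M_t|\le C(1+N_t)$, where $N_t$ counts the times $s\le t$ with $X_s\notin G$. By (3.1) and (3.5),

$$EN_t^2\le C\sum_{s=1}^t\alpha_s(\Omega\setminus G)\sum_{u=s}^t\left[\alpha_u(\Omega\setminus G)+e^{-c\Lambda_D(s,u)}\right]=O(t^{bD})=o(t)$$

Therefore $tEY_t^2\to\sigma^2$.

(4) Here $\Lambda_D(s,t)\ge\log(t/s)-C$. Taking $s=\lceil\sqrt t\,\rceil$ in (3.2) gives $\|\alpha_t-\pi\|=O(t^{-c/2}+t^{-a\Delta/2})$. If $D_0<D$, then $te^{-D_0\beta_t}\ge t^{1-D_0/D}$ for large $t$, and (3.4) completes the proof. ∎

## 4. NONSTATIONARY CHAINS WITH ONE OR TWO LIMITING CLASSES

This section is independent of the annealing results.

*Proof of Theorem 1.3.* Let $\Pi=\lim_kP^k$. For each $N$ we have $P^{(t,t+N)}\to P^N$. Letting $t$ and then $N$ tend to infinity gives $\|\alpha_t-\alpha_t\Pi\|\to0$. The same holds for $\pi(t)$, since its limit points are $P$-invariant. This proves (1).

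(2)(i) Now $\Pi(x,\cdot)=h(x)\mu_1+(1-h(x))\mu_2$. Choose $N$ such that $P^{(t,t+N)}\ge\Pi/2$ entrywise for large $t$. Then

$$P^{(t-N-1,t+N)}\ge\tfrac14\Pi P_t\Pi$$

The rows of $\Pi P_t\Pi$ are mixtures of $(1-\psi_t)\mu_1+\psi_t\mu_2$ and $\phi_t\mu_1+(1-\phi_t)\mu_2$. Since $\lambda_t\to0$, they dominate $\phi_t\mu_1+\psi_t\mu_2$ for large $t$. The block therefore contracts by $1-\lambda_t/4$. The series $\sum\lambda_t$ diverges along some residue class modulo $2N+1$, and the corresponding blocks are disjoint. This proves (i).

(ii) Since $0<h<1$ at the transient states, the probability of leaving $S_1$ or $S_2$ at step $t$ is at most $C\lambda_t$. If $\sum\lambda_t<\infty$, a chain started late in either class stays there forever with probability at least $3/4$. This is the first claim.

For the second claim, let $y_t=\alpha_th$, and let $\rho_t$ be the mass that $\alpha_t$ gives to the transient states. Let $\tau(x)$ be the mean time for the $P$-chain to reach $S_1\cup S_2$ from $x$. On $S_1\cup S_2$, both $P_th-h$ and $P_t\tau-\tau$ are $O(\lambda_t)$. On the transient states they tend to $0$ and $-1$, respectively. As $\alpha_t=y_t\mu_1+(1-y_t)\mu_2+o(1)$, we obtain for large $t$

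$$y_t-y_{t-1}=\phi_t-\lambda_ty_{t-1}+o(\lambda_t+\rho_{t-1}) \tag{4.1}$$

$$\alpha_t\tau-\alpha_{t-1}\tau\le C\lambda_t-\rho_{t-1}/2 \tag{4.2}$$

These relations also hold with $\pi(t)$ in place of both $\alpha_{t-1}$ and $\alpha_t$. In that case (4.2) bounds the transient mass by $2C\lambda_t$, and (4.1) gives $\phi_t=(\eta+o(1))\lambda_t$, where $\eta=\lim\pi(t)h$.

Fix $\varepsilon>0$, and put $v_t=|y_t-\eta|+\varepsilon\alpha_t\tau$. In (4.1) and (4.2), the term $-\varepsilon\rho_{t-1}/2$ absorbs all terms $o(\rho_{t-1})$, including $\varepsilon\lambda_t\alpha_{t-1}\tau$. Thus, for large $t$,

$$v_t\le(1-\lambda_t)v_{t-1}+2C\varepsilon\lambda_t$$

Since $\sum\lambda_t=\infty$, we get $\limsup v_t\le2C\varepsilon$. Hence $y_t\to\eta$, and $\alpha_t\to\eta\mu_1+(1-\eta)\mu_2=\lim\pi(t)$. ∎

## APPENDIX

The following examples justify the corrections listed in the Introduction.

**Example A1.** Take the path $1,2,3,4$ with energies $0,3,2,1$. Let $q_{xy}=1/2$ for neighbors, and $q_{11}=q_{44}=1/2$. The ergodic classes of $P_\infty$ are $\{1\}$ and $\{4\}$. Here $D=2$, so $C_0=1/2$, whereas (G1.56) gives $1$. This proves (a).

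In the notation of Theorem 1.3, $h=(1,\frac12,0,0)$, $\phi_t=0$, and $\psi_t=e^{-3\beta_t}/4$. For $\beta_t=\frac12\log t$ we have $\sum\lambda_t<\infty$, and yet all rows converge to $\pi$ by Theorem 1.1. Thus (G1.21) fails.

Next let $P[\beta]$ be the Metropolis matrix at inverse temperature $\beta$, and let $\Pi=\lim_LP_\infty^L$. Fix $k\ge1$. Under $P[k]\Pi$, state $4$ is absorbing and is accessible from every state. The point mass at $4$ is therefore the only invariant law of this matrix. By compactness, we can choose $L_k$ and then $B_k\ge k$ such that the invariant law of the primitive matrix $P[k]P[B_k]^{L_k}$ gives state $4$ mass greater than $2/3$.

Given $b>0$, build a schedule in stages. In stage $k$, first keep $\beta_t=k-1$ until $b\log t\ge B_k$. Then repeat the cycle consisting of one step at $k$ and $L_k$ steps at $B_k$, until $\alpha_t(4)>1/2$. We have $\beta_t\to\infty$ and $\beta_t\le b\log t$, but $\limsup\alpha_t(4)\ge1/2$. This proves (b). For $b\le1/3$ we also have $\sum\lambda_t=\infty$ and $\pi(t)\to\pi$, so (G1.24) fails as well.

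**Example A2.** Take a cycle of four states with energies $0,1,0,1$, and $q_{xy}=1/2$ for neighbors. Then $D_0=D=1$.

If $\beta_1=0$, the two ground states have equal probability at all times $t\ge1$, whatever the initial law. Also $\alpha_t(\Omega\setminus G)\le e^{-\beta_t}$. Hence all rows of $P^{(0,t)}$ tend to $\pi$, however fast the cooling. This proves (c).

For $\beta_t=\log t$, condition (1.4) holds but $te^{-D_0\beta_t}=1$. By Theorem 1.1(2), the law of large numbers fails. This proves (d).

**Example A3.** Take two states with energies $0,1$, and all $q_{xy}=1/2$. For large $t$ let $\beta_t=\frac14\log t+2+\sin\log\log t$. This monotone schedule satisfies (G1.50) with $\delta_1=3/4$ and $\delta_2=1/2$. For $f=U$, Theorem 1.2(2) gives

$$EY_t\sim\tfrac43\,t^{-1/4}e^{-2-\sin\log\log t}$$

Thus $t^{1-\varepsilon}EY_t$ has no finite limit for any $\varepsilon\in[\delta_2,\delta_1]$. This proves (e).
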